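\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Efficient Volatility Estimation with Jumps of Unbounded Variation:\\ A Sharp Criterion for Arbitrary Sets of Activity Indices}
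\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The integrated volatility of an It\^o semimartingale can be estimated efficiently from high-frequency data when the jump activity is low. For jumps of unbounded variation, the published efficient methods describe the small jumps by one stable law, or by finitely many. The debiased truncated variation of Boniece, Figueroa-L\'opez and Han, for instance, handles a single index $Y<8/5$. We allow any signed, asymmetric mixture of stable L\'evy measures with indices in a compact set $K$, where $Y=\max K\in(1,2)$, and we find the boundary of efficient estimation. Start a planar Brownian motion at the point $2$, stop it on $K$ or on the line $\re z=Y/2$, and let $r$ be the mean real part of the stopping point. A single estimator, which uses no knowledge of $Y$ or $K$, is rate- and variance-efficient whenever $r<1$. This covers every countable $K$ and every $Y\in(1,2)$. If $r>1$, no estimator is $\sqrt n$-consistent throughout the model, even for L\'evy processes with known $K$, and the minimax rate is $n^{-(2-r)/2+o(1)}$.
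\end{abstract}

\section{Introduction}

A basic task in the statistics of high-frequency data is to separate the Brownian part of a process from its jumps. Suppose that an It\^o semimartingale
\begin{equation}\label{eq:model}
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,\qquad t\in[0,1],
\end{equation}
with jump part $J$, is observed at the times $ih$, where $h=1/n$. The target is the integrated volatility $IV=\int_0^1\sigma_s^2ds$. We call estimators $T_n$ \emph{rate- and variance-efficient}, or just efficient, if they satisfy the stable limit theorem
\begin{equation}\label{eq:clt}
\sqrt n\,(T_n-IV)\xrightarrow{\ st\ }\mathcal N\Big(0,\,2\int_0^1\sigma_s^4\,ds\Big),
\end{equation}
as the realized quadratic variation does when there are no jumps.

Mancini's truncated realized quadratic variation \cite{Man} is efficient when the jump activity index is below $1$ \cite{Jac}. For more active jumps some structure is indispensable. Jacod and Rei\ss\ \cite{JR} considered the class in which the L\'evy measure has a bounded integral of $|x|^r\wedge1$. For $r>1$ they showed that no estimator has uniform error of smaller order than $(n\log n)^{-(2-r)/2}$. Liu \cite{Liu} recently raised this bound to $n^{-(2-r)/2}$ for general semimartingales.

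The usual structural assumption is that the small jumps resemble those of a $Y$-stable process. Under it, Jacod and Todorov \cite{JT14} debiased local empirical characteristic functions. They proved efficiency for symmetric jumps or $Y<3/2$, obtained the rate $\sqrt n$ in general, and remarked that iterating the correction would handle asymmetry. In \cite{JT16} they admitted finitely many indices. Amorino and Gloter \cite{AG} cancelled the leading bias of a known index by a smooth truncation function. For L\'evy processes, Mies \cite{Mies} obtained efficiency for every $Y<2$ by a method of moments. His model has a known finite number of stable components and a remainder of index below $Y/2$.

Our starting point is the main theorem of Boniece, Figueroa-L\'opez and Han \cite{BFH22}. It states that two debiasing steps make the truncated variation efficient for a L\'evy process with one stable-like component of index $Y\in(1,8/5)$. The same authors extended it to semimartingales, again for $Y<8/5$, in \cite{BFH24}; see \cite{BFZ} for spot volatility. All of these results describe the relevant part of the L\'evy measure by finitely many powers. They do not cover even a logarithmic correction to a stable density, and they do not say how much structure efficiency requires.

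We answer this question for jump tails of the form
\[
\int_Kx^{-y}\mu_t^\pm(dy)+O(x^{-a}),\qquad x\downarrow0 .
\]
Here $K$ is any compact set of indices with maximum $Y\in(1,2)$, the $\mu_t^\pm$ are unknown random signed measures, and $a\ge Y/2$. The answer depends on one number,
\begin{equation}\label{eq:r}
r(K,a):=\E[\re B_\tau],\qquad \tau:=\inf\{t\ge0:\ B_t\in K\ \text{ or }\ \re B_t\le a\},
\end{equation}
where $B$ is a Brownian motion in $\mathbb C$ started at $2$. We prove that the minimax risk is
\begin{equation}\label{eq:minimax}
n^{-\min\{1,\,2-r(K,a)\}/2+o(1)} .
\end{equation}
Thus $r(K,a)$ takes the place of the activity index in the Jacod--Rei\ss\ exponent. Efficient estimation is possible if $r(K,a)<1$ and impossible if $r(K,a)>1$. In the first case it requires no knowledge of $K$ or $Y$.

Planar Brownian motion does not hit points, so $r(K,Y/2)=Y/2<1$ for countable $K$. One estimator is therefore efficient in the models of \cite{BFH22,BFH24} for all $Y\in(1,2)$. It is also efficient in the model of \cite{Mies}, with an unknown or even infinite number of components and with stochastic volatility. Intervals of indices behave differently. For $K=\{Y\}\cup[0,Y-\gamma]$, $0\le\gamma\le1$, and $a=Y/2$, the boundary of efficient estimation is
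\[
Y=2-\frac{(1-\gamma)^2}{2-\gamma}.
\]

The following heuristic explains \eqref{eq:r}. We combine smoothly truncated variations over many thresholds $1/u$ with signed weights $w(du)$, and put $G(s)=\int u^sw(du)$. Consistency requires $G(2)=1$. A component of index $y$ creates a bias proportional to $G(y)$. The remainder and the randomness of the jumps create an error governed by $G$ on the line $\re s=a$. The Brownian part hides thresholds below about $n^{-1/2}$, so $n^{-s/2}G(s)$ is bounded to the right of that line. Since $\log|n^{-s/2}G(s)|$ is subharmonic, $|G|$ must reach $n^{-(2-r)/2}$ somewhere on $K$ or on the line. A Blaschke product gives weights that nearly attain this bound. The Hahn--Banach theorem turns the same bound into a pair of indistinguishable L\'evy processes.

Several ingredients are borrowed. The coefficients that we use to extrapolate across time scales are those of Bull \cite{Bull}; we average them over all subsets of a block in order to keep the variance efficient. Weights with vanishing even moments appear in Rei\ss\ \cite{Rei}. Matching characteristic exponents on a long interval is the lower bound device of \cite{JR}. The duality between linear estimators and two-point bounds goes back to Donoho and Liu \cite{DL}, and Polyanskiy and Wu \cite{PW} combined it with complex analysis. Selecting the first unrejected model from a countable list is in the spirit of \cite{DP}.

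Section \ref{sec:setting} describes the model. Section \ref{sec:main} constructs the estimators and states the results. Section \ref{sec:examples} evaluates the criterion in examples. Three appendices contain the proofs.

\section{Setting and background}\label{sec:setting}

Let $X$ be as in \eqref{eq:model}, on a filtered space $(\Omega,\cF,(\cF_t),\PP)$. Its spot characteristics $(b_t,\sigma_t^2,\nu_t)$ are progressively measurable and are taken relative to the truncation function $(-1)\vee(x\wedge1)$. For $x>0$ put
\[
\nu_t^+(x):=\nu_t((x,\infty)),\qquad \nu_t^-(x):=\nu_t((-\infty,-x)),\qquad
\bar N(x):=\int_0^1\big(\nu_t^+(x)+\nu_t^-(x)\big)dt .
\]
The total variation norm of a measure is written $\|\cdot\|$. Let $Y\in(1,2)$, let $K\subset[0,Y]$ be compact with $Y\in K$, and let $a\in[Y/2,Y]$.

\begin{assumption}\label{ass}
There are a constant $L$ and progressively measurable signed measures $\mu_t^\pm$ on $K$ such that, for all $s,t\in[0,1]$:
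\begin{itemize}
\item[(i)] $|b_t|+\sigma_t^2\le L$ and $\|\mu_t^\pm\|\le L$;
\item[(ii)] $e_t^\pm(x):=\nu_t^\pm(x)-\int_Kx^{-y}\mu_t^\pm(dy)$ satisfies $|e_t^\pm(x)|\le Lx^{-a}$ for $0<x\le1$;
\item[(iii)] $\E|\sigma_t^2-\sigma_s^2|^2\le L|t-s|$ and $\E\|\mu_t^\pm-\mu_s^\pm\|\le L|t-s|^{1/2}$.
\end{itemize}
\end{assumption}

Condition (iii) is void for a L\'evy process. We assume no symmetry and no independence between the components of $X$. The drift and the remainder $e_t^\pm$ need no regularity in time. As usual, the limit theorems below extend to any process that agrees with one satisfying Assumption \ref{ass} on events of probability arbitrarily close to one. With $\bar\mu:=\int_0^1(\mu_t^++\mu_t^-)dt$, the assumption gives
\begin{equation}\label{eq:Nbar}
\|\bar\mu\|\le2L,\qquad \Big|\bar N(x)-\int_Kx^{-y}\bar\mu(dy)\Big|\le2Lx^{-a},\quad 0<x\le1 .
\end{equation}
The event on which the jump activity index over $[0,1]$ equals $Y$ is
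\[
\Omega_Y:=\Big\{\limsup_{x\downarrow0}\frac{\log\bar N(x)}{\log(1/x)}=Y\Big\}.
\]

Formula \eqref{eq:r} defines $r(K,a)$ for any compact $K\subset[0,2)$ and any $a\in(0,2)$. We call it the \emph{effective index}. It lies between $a$ and $a\vee\max K$. Since $B$ almost surely avoids any given countable set, adding countably many points to $K$ does not change it. In particular,
\begin{equation}\label{eq:countable}
r(K,a)=a\qquad\text{if $K$ is countable.}
\end{equation}

\section{Main results}\label{sec:main}

For $n\ge3$ set
\[
k:=\big\lceil(\log n)^{1/2}\big\rceil,\qquad \eta:=\tfrac14(\log n)^{-1/4},\qquad U:=n^{1/2-\eta}.
\]
Note that $C^k=n^{o(1)}$ for every constant $C$. Let $\mathcal W_n$ be the set of finite signed measures $w$ on $[1,U]$ such that
\begin{equation}\label{eq:moments}
\int u^2w(du)=1,\qquad \int u^{2j}w(du)=0,\quad j=2,\dots,k.
\end{equation}
For $w\in\mathcal W_n$ define
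\[
\theta(x):=1-e^{-x^2},\qquad f_w(x):=\int\theta(ux)\,w(du),\qquad \|w\|_a:=\int u^a|w|(du).
\]
The function $u^{-2}\theta(ux)$ is a smooth version of $x^2\wedge u^{-2}$, so $f_w$ is a combination of truncated squares.

Divide the indices $1,\dots,k\lfloor n/k\rfloor$ into consecutive blocks $\cB$ of length $k$. Write $\Delta_iX:=X_{ih}-X_{(i-1)h}$ and $\Delta_SX:=\sum_{i\in S}\Delta_iX$. Our estimators have the form
\begin{equation}\label{eq:est}
\wh C_n(w):=\sum_{\cB}\ \sum_{\emptyset\ne S\subset\cB}\alpha_S\,f_w(\Delta_SX),\qquad
\alpha_S:=(-1)^{|S|-1}\frac{k}{|S|}.
\end{equation}
The bias of the ordinary truncated variation contains interactions of the jumps with the Brownian part and with each other. The first result shows that the coefficients $\alpha_S$ remove all of these. What remains is the single term
\[
A(w):=\int_0^1\!\!\int f_w(x)\,\nu_t(dx)\,dt .
\]

\begin{proposition}\label{prop:dec}
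Under Assumption \ref{ass} there are random variables $Q_n$ that satisfy \eqref{eq:clt} and $\E|Q_n-IV|\le Cn^{-1/2}$, such that, for all $n\ge n_0$ and all $w\in\mathcal W_n$,
\[
\E\big|\wh C_n(w)-Q_n-A(w)\big|\le C^k\|w\|_a .
\]
The constants $C$ and $n_0$ depend only on $(Y,a,L)$.
\end{proposition}

To balance $A(w)$ against this error, put
\[
R_{K,a}(w):=\|w\|_a+\sup_{y\in K}\Big|\int u^yw(du)\Big|,
\]
and choose $w_n^{K,a}\in\mathcal W_n$ with $R_{K,a}(w_n^{K,a})\le2\inf_{\mathcal W_n}R_{K,a}$. This is a convex problem that does not involve the data.

\begin{theorem}\label{thm:known}
Let $r=r(K,a)$. Uniformly over the processes satisfying Assumption \ref{ass} with given $(K,a,L)$,
\[
\E\big|\wh C_n(w_n^{K,a})-IV\big|\le Cn^{-1/2}+n^{-(2-r)/2+o(1)} .
\]
If $r<1$, then $\wh C_n(w_n^{K,a})$ satisfies \eqref{eq:clt}.
\end{theorem}

We now remove the need to know $K$ and $Y$. Fix $a_0\in[0,1)$, an upper bound for the index of the remainder in case that index exceeds $Y/2$. The choice $a_0=0$ serves for all the models of \cite{BFH22,BFH24,Mies} with $Y>1$. List as $(K_j,a_j,L_j)_{j\ge1}$ all triples in which $K_j\subset[0,2)$ is a nonempty finite union of closed intervals with rational endpoints, $a_j$ is rational, $L_j$ is a positive integer, and
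\begin{equation}\label{eq:list}
a_0\vee\tfrac12\max K_j<a_j<1,\qquad r(K_j,a_j)<1 .
\end{equation}
Let $N_{n,m}:=\#\{i\le n:|\Delta_iX|>1/m\}$ and $M_n:=\lceil\log n\rceil$. Say that $j$ is \emph{accepted} if some signed measure $\mu$ on $K_j$ satisfies
\begin{equation}\label{eq:accept}
\|\mu\|\le L_j,\qquad \Big|N_{n,m}-\int m^y\mu(dy)\Big|\le L_jm^{a_j}\quad\text{for }2\le m\le M_n .
\end{equation}
Every $j$ with $L_j\ge n$ is accepted. Let $\hat\jmath_n$ be the smallest accepted index, and set
\[
\wh C_n^{\,*}:=\wh C_n\big(w_n^{K_j,a_j}\big)\quad\text{with }j=\hat\jmath_n .
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds for some $Y\in(1,2)$, some $K$, and $a=a_0\vee(Y/2)$. If $r(K,a)<1$, then, in restriction to $\Omega_Y$,
\[
\sqrt n\,\big(\wh C_n^{\,*}-IV\big)\xrightarrow{\ st\ }\mathcal N\Big(0,\,2\int_0^1\sigma_s^4\,ds\Big).
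\]
\end{theorem}

The converse holds already for symmetric L\'evy processes. Let $\Theta$ consist of the triples $\vartheta=(c,\mu,g)$, where $c\in\R$, $\mu$ is a signed measure on $K\cap[a,Y]$, $g\in L^\infty(0,1)$, and
\[
|c-1|+\|\mu\|+\|g\|_\infty<\tfrac12 .
\]
When $a=Y/2$ we impose $g=0$, so that the jumps are an exact mixture of truncated stable ones. Under $\PP_\vartheta$, let $X$ be the L\'evy process with $X_0=0$, no drift, $\sigma^2=c$, and L\'evy density
\begin{equation}\label{eq:family}
s_\vartheta(x):=\Big(|x|^{-1-Y}+\int|x|^{-1-y}\mu(dy)+g(|x|)\,|x|^{-1-a}\Big)\one_{\{0<|x|\le1\}} .
\end{equation}
We have $s_\vartheta(x)\ge\frac12|x|^{-1-Y}$ for $0<|x|\le1$. Assumption \ref{ass} holds with $L=3$, and $\Omega_Y=\Omega$.

\begin{theorem}\label{thm:lower}
Let $r=r(K,a)$ and $\rho_n:=n^{-(2-r)/2}(\log n)^{-3}$. Let $T_n$ be any estimators based on $(X_{ih})_{i\le n}$.
\begin{itemize}
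\item[(a)] $\liminf_n\sup_{\vartheta\in\Theta}\PP_\vartheta(|T_n-c|\ge\rho_n)\ge1/2$.
\item[(b)] For every $\kappa>(2-r)/2$ there is a fixed $\vartheta\in\Theta$ such that $n^\kappa(T_n-c)$ is not tight under $\PP_\vartheta$.
\end{itemize}
In particular, if $r>1$, every sequence of estimators violates \eqref{eq:clt} at some $\vartheta\in\Theta$.
\end{theorem}

The rate $n^{-1/2}$ cannot be improved either, because adding independent jumps with a fixed law to a Brownian motion cannot increase the information about its variance. Theorems \ref{thm:known} and \ref{thm:lower} therefore give \eqref{eq:minimax} for the absolute error risk, for each $L\ge3$.

\begin{remark}
We leave open whether \eqref{eq:clt} is attainable when $r(K,a)=1$, and we do not identify the factor $n^{o(1)}$ when $r(K,a)\ge1$. Like the main theorem of \cite{BFH22}, Theorem \ref{thm:main} is a statement about each fixed process. It concerns a new estimator, not the two-step estimator of that paper. The tuning was chosen to keep the proofs short, and we make no claim about finite samples.
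\end{remark}

\section{The criterion for CGMY and other stable-like processes}\label{sec:examples}

\paragraph{One index.}
In \cite{BFH22}, $X=\sigma W+J$, where $J$ has L\'evy density $C_\pm q(x)|x|^{-1-Y}$ on $\{\pm x>0\}$, with $C_\pm>0$. Among the conditions imposed there is
\[
\int_{0<\pm x\le1}|q(x)-1-\alpha_\pm x|\,|x|^{-1-Y}dx<\infty .
\]
CGMY processes are the standard example. This condition alone gives $\nu^\pm(x)=C_\pm x^{-Y}/Y+O(x^{1-Y})$. Since $Y-1<Y/2$, Assumption \ref{ass} holds with $K=\{Y\}$ and $a=Y/2$, and $\Omega_Y=\Omega$. By \eqref{eq:countable} and Theorem \ref{thm:main},
\[
\sqrt n\,\big(\wh C_n^{\,*}-\sigma^2\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,2\sigma^4)\qquad\text{for every }Y\in(1,2).
\]

In \cite{BFH24} (we follow the arXiv version of March 2023), $\sigma$ is stochastic and locally satisfies (iii), and $J$ is replaced by $\int\chi\,dJ$ for a continuous It\^o process $\chi$. Then $\mu_t^\pm=Y^{-1}\big(C_\pm(\chi_t^+)^Y+C_\mp(\chi_t^-)^Y\big)\delta_Y$ is locally Lipschitz in $\chi_t$, as (iii) requires. That model has two further kinds of jumps. Independent jumps of index below $Y/2$ go into the remainder. Jumps of index $r_0<Y/(2+Y)$ may coincide with those of $J$. They change the tails at $x$ by $O(d^{-r_0}+d\,x^{-1-Y}+x^{1-Y})$ for any $0<d\le x/2$, which is $O(x^{-Y/2})$ for $d=x^{1+Y/2}/2$. So Theorem \ref{thm:main} applies after localization, on the event that $\chi$ does not vanish identically.

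\paragraph{Countably many indices.}
The model of \cite{Mies} is a L\'evy process satisfying Assumption \ref{ass} with $a=Y/2$ and a finite set $K$ of known size. By \eqref{eq:countable}, $\wh C_n^{\,*}$ is efficient for every finite or countable $K$, whose size need not be known, and for stochastic characteristics.

\paragraph{An interval of indices.}
Here the effective index is explicit.

\begin{proposition}\label{prop:interval}
If $K\cap[a,2)$ is the union of an interval $[a,y_1]$ and a countable set, then
\[
r(K,a)=2-\sqrt{(2-y_1)(2+y_1-2a)} .
\]
\end{proposition}

Replace the linear term $\alpha_\pm x$ in the condition on $q$ above by $\int_{[\gamma,\infty)}|x|^\beta m_\pm(d\beta)$, where $0\le\gamma\le1$ and the $m_\pm$ are unknown finite signed measures. Then we may take $K=\{Y\}\cup[0,Y-\gamma]$ and $a=Y/2$. The effective index is $Y/2$ if $\gamma\ge Y/2$, and $2-\sqrt{(2-\gamma)(2-Y+\gamma)}$ otherwise. In both cases,
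\[
r<1\iff Y<Y^*(\gamma):=2-\frac{(1-\gamma)^2}{2-\gamma},
\]
and $r>1$ when $Y>Y^*(\gamma)$. For example, $Y^*(1)=2$, $Y^*(1/2)=11/6$ and $Y^*(0)=3/2$. If one knows only that the tail remainder is $O(x^{\gamma-Y})$, then $K=\{Y\}$ and $a=(Y-\gamma)\vee(Y/2)$, and the boundary drops to $1+\gamma$.

The case $\gamma=0$ includes $q(x)=1+1/\log(e/|x|)$ near the origin, because $1/\log(e/|x|)=\int_0^\infty|x|^\beta e^{-\beta}d\beta$. For this process $\wh C_n^{\,*}$ is efficient when $Y<3/2$. Over the whole class with $\gamma=0$ and $Y>3/2$, the minimax risk is
\[
n^{-\sqrt{1-Y/2}+o(1)} .
\]
The exponent is the square root of the one for unstructured jumps of index $Y$.

\appendix
\section{Proofs for main theorems}

Constants $C$ may change from line to line. We write $x\lesssim y$ if $x\le C^ky$ for large $n$, and $O(n^{-\infty})$ for a quantity that is $O(n^{-p})$ for every $p$. In the proof of Proposition \ref{prop:dec} and in the lemmas it uses, these bounds depend only on $(Y,a,L)$. Note that $\log n\lesssim1$ and $\sum_{S\subset\cB}|\alpha_S|\lesssim1$.

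We move part of the remainder into the drift by setting
\[
\beta_t:=b_t-\int_0^1\big(e_t^+(x)-e_t^-(x)\big)dx\quad\text{if }a<1,\qquad \beta_t:=b_t\quad\text{if }a\ge1 .
\]
This process is bounded. Let $X^c_t:=\int_0^t\beta_sds+\int_0^t\sigma_sdW_s$ and $X^d:=X-X_0-X^c$. The spot generators of $X^d$ and $X$ are
\begin{align*}
\cJ_tF(v)&:=(b_t-\beta_t)F'(v)+\int\big[F(v+x)-F(v)-((-1)\vee(x\wedge1))F'(v)\big]\nu_t(dx),\\
\cA_tF&:=\beta_tF'+\tfrac12\sigma_t^2F''+\cJ_tF .
\end{align*}

\begin{proof}[Proof of Proposition \ref{prop:dec}]
Write $f=f_w$, and define $Q_n:=\sum_\cB\sum_S\alpha_S(\Delta_SX^c)^2$.

\medskip\noindent\textbf{Step 1.} We first study $Q_n$. For distinct $i,j$ in one block,
\[
\sum_{S\ni i}\alpha_S=\sum_{m=1}^k(-1)^{m-1}\binom km=1,\qquad
\sum_{S\ni i,j}\alpha_S=\sum_{m=1}^k(-1)^{m-1}\binom km\frac{m-1}{k-1}=-\frac1{k-1}.
\]
Hence
\[
Q_n=\sum_{i\le k\lfloor n/k\rfloor}(\Delta_iX^c)^2-\frac1{k-1}\sum_\cB\sum_{i\ne j\in\cB}\Delta_iX^c\Delta_jX^c .
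\]
Split $X^c=D+M$ into its drift and martingale parts. The sums $\sum_{i\ne j\in\cB}\Delta_iM\Delta_jM$ are orthogonal across blocks and have second moments $O(k^2h^2)$. The mixed sum of a block equals $\Delta_\cB D\,\Delta_\cB M-\sum_{i\in\cB}\Delta_iD\,\Delta_iM$ and has $L^1$ norm $O((kh)^{3/2})$. The drift sum is $O(k^2h^2)$. There are at most $n/k$ blocks and fewer than $k$ unused increments, so
\[
\E\Big|Q_n-\sum_{i\le n}(\Delta_iX^c)^2\Big|\le C\big(\sqrt{h/k}+kh\big)=o(\sqrt h).
\]
The realized quadratic variation of a continuous It\^o semimartingale with bounded coefficients satisfies \eqref{eq:clt} \cite[Theorem 5.4.2]{JP}. Its $L^1$ error is $O(\sqrt h)$ by It\^o's formula. This proves the claims about $Q_n$.

\medskip\noindent\textbf{Step 2.} We freeze the characteristics within a block. Fix a block $\cB$ that starts at time $t$, and a nonempty $S\subset\cB$. Write $\E_t=\E[\,\cdot\mid\cF_t]$. Let $I_S$ be the union of the sampling intervals indexed by $S$, and let $\ell(s)$ be the length of $I_S\cap(s,1]$. Put $Z_s:=\int_t^s\one_{I_S}dX$, and define $Z^c_s$ and $Z_s^d$ in the same way from $X^c$ and $X^d$.

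On an extension of the space, take $\widetilde Z^c_s$ and $\widetilde Z_s^d$ independent given $\cF$. Their conditional laws are those at time $\ell(s)$ of the L\'evy processes with generators $\cA_t-\cJ_t$ and $\cJ_t$, respectively. Set
\begin{equation}\label{eq:V}
V_s^c:=Z_s^c+\widetilde Z_s^c,\qquad V_s^d:=Z_s^d+\widetilde Z_s^d,\qquad V_s:=V_s^c+V_s^d .
\end{equation}
Let $(P_v)_{v\ge0}$ be the convolution semigroup generated by $\cA_t$. The function $f$ and its derivatives are bounded, and all our operators commute with translations. It\^o's formula for $s\mapsto P_{\ell(s)}f(Z_s)$ therefore gives
\begin{equation}\label{eq:duhamel}
\E_tf(\Delta_SX)=P_{|S|h}f(0)+\int_{I_S}\E_t\big[(\cA_s-\cA_t)f(V_s)\big]ds .
\end{equation}

Since $u^Y\sqrt h\le u^a$ on $[1,U]$, Lemma \ref{lem:gen} and Assumption \ref{ass}(iii) yield, for $s$ in the time span of the block,
\begin{equation}\label{eq:Jdiff}
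\E\sup_v|(\cJ_s-\cJ_t)f(v)|\lesssim\|w\|_a .
\end{equation}
By Lemma \ref{lem:comp} and the Cauchy--Schwarz inequality,
\[
\E|f'(V_s)-2V_s^c|\lesssim\|w\|_a,\qquad
\E\big|(\sigma_s^2-\sigma_t^2)(f''(V_s)-2)\big|\lesssim h^{1/2}h^{-1/2}\|w\|_a .
\]
Thus $(\cA_s-\cA_t)f(V_s)$ equals $2(\beta_s-\beta_t)V_s^c+\sigma_s^2-\sigma_t^2$, up to an error of $L^1$ norm $\lesssim\|w\|_a$. Both $\E_tZ_s^c$ and $\E[\widetilde Z_s^c\mid\cF]$ are $O(kh)$, so
\[
\E_t[(\beta_s-\beta_t)V_s^c]=\E_t[\beta_sZ_s^c]+O(kh).
\]
Moreover $h\le\|w\|_a$ by \eqref{eq:wlow}. It\^o's formula also gives
\[
\E_t(\Delta_SX^c)^2=\int_{I_S}\E_t[\sigma_s^2+2\beta_sZ_s^c]\,ds .
\]
Subtracting this from \eqref{eq:duhamel}, we obtain
\begin{equation}\label{eq:oneS}
\E\Big|\E_t\big[f(\Delta_SX)-(\Delta_SX^c)^2\big]-P_{|S|h}f(0)+|S|h\sigma_t^2\Big|\lesssim h\|w\|_a .
\end{equation}

\medskip\noindent\textbf{Step 3.} We sum over $S$. The function $z\mapsto\sum_S\alpha_S(1-e^{-|S|z})$ vanishes at $0$ and has derivative $k-k(1-e^{-z})^k$. For $\re z\ge0$ we have $|1-e^{-z}|\le|z|$, and hence
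\begin{equation}\label{eq:rich}
\Big|\sum_S\alpha_S(1-e^{-|S|z})-kz\Big|\le|z|^{k+1}.
\end{equation}
Let $\psi(v):=-\cA_te^{iv\cdot}(0)$. Then $\re\psi\ge0$, and $|\psi(v)|\le C(1+v^2)$ by Lemma \ref{lem:gen}. With an auxiliary variable $\xi\sim\mathcal N(0,2)$ we have $\theta(x)=\E_\xi(1-e^{i\xi x})$. Therefore
\[
P_{mh}f(0)=\int\E_\xi\big(1-e^{-mh\psi(u\xi)}\big)w(du),\qquad \cA_tf(0)=\int\E_\xi\psi(u\xi)\,w(du).
\]
Since $\E_\xi(1+\xi^2)^{k+1}\le(Ck)^{k+1}$, $hU^2=n^{-2\eta}$ and $k\eta\to\infty$, the bound \eqref{eq:rich} gives
\[
\Big|\sum_S\alpha_SP_{|S|h}f(0)-kh\,\cA_tf(0)\Big|\le\|w\|_a(Ckn^{-2\eta})^{k+1}=\|w\|_a\,O(n^{-\infty}).
\]
Now $f(0)=f'(0)=0$ and $f''(0)=2$. So $\cA_tf(0)=\sigma_t^2+\cJ_tf(0)$, and $\cJ_sf(0)=\int f\,d\nu_s$ for all $s$. Also $\sum_S\alpha_S|S|=k$ by Step 1. Put
\[
D_\cB:=\sum_S\alpha_S\big[f(\Delta_SX)-(\Delta_SX^c)^2\big].
\]
Combining these facts with \eqref{eq:oneS} and \eqref{eq:Jdiff}, we get
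\begin{equation}\label{eq:block}
\E\Big|\E_tD_\cB-\int_t^{t+kh}\!\!\int f\,d\nu_s\,ds\Big|\lesssim h\|w\|_a .
\end{equation}

\medskip\noindent\textbf{Step 4.} We sum over the blocks, using $\wh C_n(w)-Q_n=\sum_\cB D_\cB$. At $s=t+kh$ we have $V_s=\Delta_SX$ and $V_s^c=\Delta_SX^c$, so Lemma \ref{lem:comp} gives $\|D_\cB\|_{L^2}\lesssim\sqrt h\,\|w\|_a$. The martingale differences $D_\cB-\E_tD_\cB$ thus have a sum of $L^2$ norm $\lesssim\|w\|_a$. The errors in \eqref{eq:block} add up to $\lesssim\|w\|_a$. Finally, $\int\theta(ux)\nu_s(dx)\le Cu^Y$, so the time left after the last block contributes at most $Ckh\int u^Y|w|(du)\lesssim\|w\|_a$ to $A(w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:known}]
By \eqref{eq:Nbar} and Lemma \ref{lem:bias}, $|A(w)|\le CR_{K,a}(w)$. Propositions \ref{prop:dec} and \ref{prop:weights} then give
\[
\E\big|\wh C_n(w_n^{K,a})-Q_n\big|\le n^{-(2-r)/2+o(1)} .
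\]
The right side is $o(n^{-1/2})$ if $r<1$. Both claims now follow from the properties of $Q_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Omega_n$ and $\Xi_{a'}$ be as in Lemma \ref{lem:count}. Discard a null set so that $\Xi_{a'}<\infty$ for all rational $a'>a$. Write $w_n^j:=w_n^{K_j,a_j}$.

\medskip\noindent\textbf{Step 1.} We show that $\hat\jmath_n$ is tight. For $\delta>0$, cover $K$ by a finite union $K'\subset[0,2)$ of closed rational intervals lying within distance $\delta$ of $K$. Take a rational $a'\in(a+\delta/2,a+\delta)$. By Lemma \ref{lem:r}(i), the pair $(K',a')$ satisfies \eqref{eq:list} for small $\delta$. On $\Omega_n$, the triple $(K',a',L')$ is accepted with $\mu=\bar\mu$ as soon as $L'\ge2L+\Xi_{a'}$, by \eqref{eq:Nbar}. So on $\Omega_n$ the index $\hat\jmath_n$ is bounded by a finite random variable that does not depend on $n$.

It therefore suffices to prove, for each fixed $j$, that
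\begin{equation}\label{eq:goal}
\sqrt n\,\big(\wh C_n(w_n^j)-Q_n\big)\one_{\Omega_Y\cap\Omega_n\cap\{\hat\jmath_n=j\}}\xrightarrow{\ \PP\ }0 .
\end{equation}
Let $E_j$ be the event that this indicator equals one for infinitely many $n$. Outside $E_j$ the expression in \eqref{eq:goal} is eventually zero. We may thus assume that $E_j$ is nonempty and work on $E_j$.

\medskip\noindent\textbf{Step 2.} We show that model $j$ describes $\bar N$ on $E_j$. Fix $\omega\in E_j$. Along a subsequence of the $n$ for which the indicator is one, the measures in \eqref{eq:accept} converge weakly to a signed measure $\mu$ on $K_j$. By Lemma \ref{lem:count}, for all $m\ge2$ and all rational $a'>a$,
\begin{equation}\label{eq:limitfit}
\Big|\bar N(1/m)-\int m^y\mu(dy)\Big|\le L_jm^{a_j}+\Xi_{a'}m^{a'} .
\end{equation}
First take $a'<1$. Since $a_j<1<Y$, $\bar N$ is monotone and $\omega\in\Omega_Y$, this bound forces $\max K_j\ge Y$. By \eqref{eq:list}, it follows that $a_j>a$. We may therefore take $a'=a_j$ in \eqref{eq:limitfit}.

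For $y\in K_j$ we have $(m+1)^y-m^y\le Cm^{\max K_j-1}\le Cm^{a_j}$. By the monotonicity of $\bar N$, \eqref{eq:limitfit} then extends to
\[
\Big|\bar N(x)-\int x^{-y}\mu(dy)\Big|\le C(\omega)\,x^{-a_j},\qquad0<x\le1 .
\]

\medskip\noindent\textbf{Step 3.} Lemma \ref{lem:bias} now gives $|A(w_n^j)|\le C(\omega)R_{K_j,a_j}(w_n^j)$ on $E_j$. Since $a<a_j$, Proposition \ref{prop:dec} gives
\[
\E\big|\wh C_n(w_n^j)-Q_n-A(w_n^j)\big|\le C^kR_{K_j,a_j}(w_n^j).
\]
Both bounds are $o(n^{-1/2})$ by Proposition \ref{prop:weights}, because $r(K_j,a_j)<1$. This proves \eqref{eq:goal}, and the theorem follows from the stable convergence of $Q_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Replacing $K$ by $K\cap[a,Y]$ does not change $r$, so assume $K\subset[a,Y]$. Let $\PP_\vartheta^n$ be the law of the $n$ increments. Put
\[
l:=\log n,\qquad a':=a-1/l,\qquad U_*:=l\sqrt n,\qquad d:=U_*^{\,r(K,a')-2},
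\]
with $n$ so large that $a'\ge1/2$. By Lemma \ref{lem:r}(ii) and $r>1/2$,
\begin{equation}\label{eq:sep}
d/l\ge e^{-1}n^{-(2-r)/2}\,l^{-5/2}\ge\rho_n\qquad\text{for large }n .
\end{equation}

\medskip\noindent\textbf{Step 1.} We construct signed jumps that imitate a Brownian motion. For $0<\re s<2$,
\[
|u|^s=\varkappa(s)\int_\R(1-\cos ux)|x|^{-1-s}dx,\qquad \varkappa(s):=\pi^{-1}\Gamma(1+s)\sin(\pi s/2).
\]
For real $s$ this is the usual formula for a symmetric stable exponent, and it extends by analytic continuation. Stirling's formula gives $|\varkappa(s)|\le C|1+s|^3$ on $1/2\le\re s\le Y$. Take the measure $\Lambda$ of Proposition \ref{prop:dual} for $(K,a',U_*)$, and set
\[
m(x):=\re\int\varkappa(s)|x|^{-1-s}\Lambda(ds)=m_1(x)+m_2(x).
\]
Here $m_1$ is the contribution of $K$, and $m_2$ is that of the line $\re s=a'$. Then $m_1(x)=\int_K|x|^{-1-y}\mu_n(dy)$ for a real measure $\mu_n$ with $\|\mu_n\|\le C$, and $|m_2(x)|\le C|x|^{-1-a'}$. Consequently $|m(x)|\le C|x|^{-1-Y}$ for $|x|\le1$, and $|m(x)|\le C|x|^{-3/2}$ for $|x|>1$. By Fubini's theorem,
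\begin{equation}\label{eq:mimic}
\int(1-\cos ux)\,m(x)\,dx=d\,u^2,\qquad|u|\le U_* .
\end{equation}
Let $g_n(x):=x^{1+a}m_2(x)$ on $(0,1)$ if $a>Y/2$, and $g_n:=0$ if $a=Y/2$. The perturbation
\[
v_n:=l^{-1}(-2d,\mu_n,g_n)
\]
tends to zero in norm. By \eqref{eq:sep}, it changes $c$ by at least $2\rho_n$.

\medskip\noindent\textbf{Step 2.} We show that, for every $\vartheta=(c,\mu,g)\in\Theta$,
\begin{equation}\label{eq:tv}
\TV(\PP_\vartheta^n,\PP_{\vartheta+v_n}^n)\to0 .
\end{equation}
Let $m^-$ be the negative part of $m$. For large $n$,
\[
s':=s_\vartheta+l^{-1}m^-\one_{\{|x|>1\}}\qquad\text{and}\qquad s'':=s'+l^{-1}m
\]
are nonnegative symmetric L\'evy densities. Let $X'$ and $X''$ be symmetric L\'evy processes with these densities and with Gaussian variances $c$ and $c-2d/l$. By \eqref{eq:mimic}, their exponents agree on $[-U_*,U_*]$. Both variances exceed $1/2$. By Fourier inversion, the densities of $X'_h$ and $X''_h$ differ by at most
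\[
C\int_{U_*}^\infty e^{-hu^2/4}du=O(n^{-\infty})
\]
at every point. Both exponents are bounded by $C|u|^{1/2}$ on $[-1,1]$, so both variables put mass $O(n^{-2})$ outside $[-n^4,n^4]$. The distance between the laws of one increment is thus $O(n^{-2})$, and for $n$ increments it is $O(n^{-1})$.

Next, Poisson random measures on $[0,1]\times\R$ with intensities $s_1(x)\,dt\,dx$ and $s_2(x)\,dt\,dx$ have Hellinger affinity $e^{-H^2/2}$, where $H^2=\int(\sqrt{s_1}-\sqrt{s_2})^2dx$. Their total variation distance is therefore at most $H$. For symmetric densities, the jump part of the process is the limit of the uncompensated sums of jumps larger than $1/p$, as $p\to\infty$. So the same bound holds for the increments of two symmetric L\'evy processes with equal Gaussian variances.

For the pair $(s_\vartheta,s')$ we have $H^2\le C/l$. The same is true for $(s_{\vartheta+v_n},s'')$ if $a>Y/2$, since these densities then agree on $[-1,1]$. If $a=Y/2$, they differ on $[-1,1]$ by $m_2/l$, and
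\[
H^2\le\frac Cl+\frac C{l^2}\int_0^1x^{-2-2a'}x^{1+Y}dx=\frac Cl+\frac{C}{l^2}\cdot\frac l2\longrightarrow0 .
\]
The triangle inequality gives \eqref{eq:tv}.

\medskip\noindent\textbf{Step 3.} The events that $T_n$ lies at distance less than $\rho_n$ from the variances of $\vartheta$ and of $\vartheta+v_n$ are disjoint. Together with \eqref{eq:tv}, this gives (a).

For (b), note that $\vartheta\mapsto\PP^n_\vartheta$ is continuous in total variation. Indeed, convergence of the parameters implies pointwise convergence of the exponents. The Gaussian factor then gives pointwise convergence of the densities, and Scheff\'e's lemma applies. Hence the sets
\[
F_N:=\big\{\vartheta\in\Theta:\ \PP_\vartheta(n^\kappa|T_n-c|\le N)\ge3/4\ \text{ for all }n\ge N\big\}
\]
are closed in $\Theta$. If (b) were false, they would cover $\Theta$, which is an open ball in a Banach space. By Baire's theorem, some $F_N$ would have an interior point $\vartheta$. For large $n$ we would have $\vartheta+v_n\in F_N$ and $\rho_n>Nn^{-\kappa}$. The distance in \eqref{eq:tv} would then be at least $1/2$, a contradiction.
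\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:interval}]
We may ignore the countable set. Put $b=y_1-a$ and $v(z):=\re\big(z-\sqrt{z^2-b^2}\big)$, with the principal root. This function is harmonic on $\{\re z>0\}\setminus(0,b]$ and tends to zero at infinity. It extends continuously to the slit and to the imaginary axis, where the root is purely imaginary and $v(z)=\re z$. Optional stopping gives
\[
r(K,a)=a+v(2-a)=2-\sqrt{(2-a)^2-b^2},
\]
which is the stated formula.
\end{proof}

\section{Key auxiliary results}

In this appendix, $K\subset[0,2)$ is any nonempty compact set, $a\in(0,2)$, and $r=r(K,a)$. Constants may depend on $K$ and $a$. The two propositions solve the extremal problem of the introduction from opposite sides.

\begin{proposition}\label{prop:weights}
As $n\to\infty$, $\ \inf_{w\in\mathcal W_n}R_{K,a}(w)\le n^{-(2-r)/2+o(1)}$.
\end{proposition}

\begin{proof}
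We use the variable $z=s-a$, and put $z_0:=2-a$. For small $\delta>0$ let
\[
F:=\bigcup_{y\in K,\ y\ge a+2\delta}[y-a-\delta,\ y-a+\delta]\subset[\delta,z_0).
\]
This set is empty or a finite union of nondegenerate closed intervals. By Lemma \ref{lem:r}(i), $r_\delta:=r(a+F,a)\to r$ as $\delta\to0$. Fix $\delta$ with $\delta<2-r_\delta$. Constants below may depend on it.

\medskip\noindent\textbf{Step 1.} We locate the zeros of a Blaschke product. Suppose that $F\ne\emptyset$. For $\re z>0$, let $v(z)$ be the mean real part of a Brownian motion started at $z$ and stopped on $F\cup i\R$. All points of $F\cup i\R$ are regular for the Dirichlet problem. So $v$ is bounded and continuous, is harmonic off $F$, equals $\re z$ on $F$, and vanishes on $i\R$. Optional stopping gives $v(z)\le\re z$, and hence $v$ is superharmonic. Its greatest harmonic minorant is bounded and vanishes on $i\R$, so it is zero.

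By the Riesz decomposition theorem \cite[Chapters 3 and 4]{Ran}, such a function is the Green potential of a positive measure carried by the set where it is not harmonic. That is, for a finite positive measure $\lambda$ on $F$,
\[
v(z)=\int\mathsf g(z,x)\,\lambda(dx),\qquad \mathsf g(z,x):=\log\Big|\frac{z+x}{z-x}\Big|\ge0 .
\]
In particular, $\int\mathsf g(z,x)\lambda(dx)=z$ on $F$, and $\int\mathsf g(z_0,x)\lambda(dx)=r_\delta-a$.

The truncated kernel $\mathsf g\wedge M$ is continuous on $F\times F$. By Dini's theorem, $\int(\mathsf g\wedge M)(z,x)\lambda(dx)\ge z-\delta/2$ on $F$ for some $M$. Approximate $\lambda$ weakly by measures $\lambda_N=N^{-1}\|\lambda\|\sum_{j=1}^N\delta_{x_j}$ with $x_j\in F$. Their truncated potentials converge uniformly on $F$, and $\mathsf g(z_0,\cdot)$ is continuous on $F$. We can thus fix $N$ such that
\[
\int\mathsf g(z,x)\lambda_N(dx)\ge z-\delta\quad\text{on }F,\qquad \int\mathsf g(z_0,x)\lambda_N(dx)\le r_\delta-a+\delta .
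\]
Let $T:=\log U-k\log2=(\frac12+o(1))\log n$, and define
\[
\Pi(z):=\prod_{j=1}^N\Big(\frac{z-x_j}{z+x_j}\Big)^{\lceil T\|\lambda\|/N\rceil}.
\]
Then
\begin{equation}\label{eq:Pi}
|\Pi|=1\ \text{ on }i\R,\qquad|\Pi(z)|\le e^{-T(z-\delta)}\ \text{ on }F,\qquad \Pi(z_0)\ge C^{-1}e^{-T(r_\delta-a+\delta)} .
\end{equation}
If $F=\emptyset$, then $r_\delta=a$, and \eqref{eq:Pi} holds with $\Pi=1$.

\medskip\noindent\textbf{Step 2.} We turn $\Pi$ into weights. The rational function $\Pi(z)/(1+z)$ vanishes at infinity and has its poles on the negative axis. It therefore equals $\int_0^\infty e^{-zt}\varphi(t)dt$ for a real function $\varphi$. Plancherel's theorem gives $\int\varphi^2=1/2$. Let $w_0$ be the image of the measure $e^{-a(T-t)}\varphi(t)\one_{[0,T]}(t)\,dt$ under $t\mapsto e^{T-t}$. It is carried by $[1,e^T]$, and $\|w_0\|_a\le\sqrt T$. For $z>0$, the Cauchy--Schwarz inequality on $(T,\infty)$ gives
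\[
G_0(z):=\int u^{a+z}w_0(du)=\int_0^Te^{z(T-t)}\varphi(t)\,dt=\frac{e^{Tz}\Pi(z)}{1+z}+O(z^{-1/2}).
\]
By \eqref{eq:Pi}, $|G_0|\le Ce^{\delta T}$ on $F$, and $G_0(z_0)\ge C^{-1}e^{T(2-r_\delta-\delta)}$ for large $T$. For every real $z\le2\delta$ we have $|G_0(z)|\le\sqrt Te^{2\delta T}$. Each $y\in K$ satisfies $y-a\in F$ or $y-a\le2\delta$. So $w_1:=w_0/G_0(z_0)$ has $\int u^2w_1(du)=1$ and
\[
R_{K,a}(w_1)\le C\sqrt T\,e^{-T(2-r_\delta-3\delta)} .
\]

\medskip\noindent\textbf{Step 3.} We enforce the remaining conditions in \eqref{eq:moments}. Let $D$ map a measure to its image under $u\mapsto2u$, and put
\[
w:=\prod_{j=2}^k\frac{4^jI-D}{4^j-4}\;w_1 .
\]
This measure is carried by $[1,U]$. Its moment of order $s$ is that of $w_1$ times $\prod_{j=2}^k(4^j-2^s)/(4^j-4)$. Hence $w\in\mathcal W_n$. Since $\prod_{j\ge2}(4^j+4)/(4^j-4)<\infty$, we also have $R_{K,a}(w)\le CR_{K,a}(w_1)$. Let $n\to\infty$ and then $\delta\to0$.
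\end{proof}

\begin{proposition}\label{prop:dual}
Suppose that $K\subset[a,2)$, and let $U_*\ge1$. There is a complex measure $\Lambda$ on $E:=K\cup\{\re s=a\}$ such that
\[
\int|1+s|^3|\Lambda|(ds)\le27,\qquad \int u^s\Lambda(ds)=U_*^{\,r-2}\,u^2\quad\text{for all }0<u\le U_* .
\]
\end{proposition}

\begin{proof}
Consider the finite sums $G(s)=(1+s)^{-3}\sum_jc_ju_j^s$, with $c_j\in\mathbb C$ and $0<u_j\le U_*$. Their restrictions to $E$ form a subspace of $C_0(E)$. The function $H(s):=U_*^{-s}G(s)$ is bounded and holomorphic on $\re s>0$. For each $M$, the process $\log|H(B_{t\wedge\tau})|\vee(-M)$ is therefore a bounded submartingale. Letting $t\to\infty$ and then $M\to\infty$, we get
\[
\log|H(2)|\le\E\log|H(B_\tau)|\le\log\sup_E|G|-r\log U_* .
\]
That is, $|G(2)|\le U_*^{2-r}\sup_E|G|$. By the Hahn--Banach and Riesz representation theorems, there is a complex measure $\Lambda_0$ on $E$ with $\|\Lambda_0\|\le U_*^{2-r}$ and $G(2)=\int G\,d\Lambda_0$ for all such $G$. Take $\Lambda(ds):=27\,U_*^{\,r-2}(1+s)^{-3}\Lambda_0(ds)$.
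\end{proof}

\begin{lemma}\label{lem:bias}
Fix a sample point. Suppose that a signed measure $\mu$ on $K$ and a number $L'$ satisfy $\|\mu\|\le L'$ and $|\bar N(x)-\int x^{-y}\mu(dy)|\le L'x^{-a}$ on $(0,1]$. Then $|A(w)|\le CL'R_{K,a}(w)$ for all $w\in\mathcal W_n$.
\end{lemma}

\begin{proof}
Since $\bar N$ is nonincreasing, $|\bar N(x)-\int x^{-y}\mu(dy)|\le3L'(1+x^{-a})$ for all $x>0$. We have $\theta'\ge0$ on $(0,\infty)$, and $\int_0^\infty u\theta'(ux)x^{-y}dx=\Gamma(1-y/2)u^y$ for $0\le y<2$. Hence, for $u\ge1$,
\[
\int_0^1\!\!\int\theta(ux)\nu_t(dx)\,dt=\int_0^\infty u\theta'(ux)\bar N(x)\,dx=\int_K\Gamma(1-y/2)\,u^y\mu(dy)+O(L'u^a).
\]
Integrate against $w$.
\end{proof}

\section{Technical lemmas}

Assumption \ref{ass} is in force here, except in Lemma \ref{lem:r}. It implies that $\nu_t^\pm(x)\le2Lx^{-Y}$ on $(0,1]$. The first two lemmas supply the estimates for Proposition \ref{prop:dec}.

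\begin{lemma}\label{lem:gen}
For $v\in\R$, $\ |\cJ_te^{iv\cdot}(0)|\le C(1\vee|v|)^Y$. For $u\ge1$ and $\theta_u:=\theta(u\,\cdot)$,
\[
\sup_v|(\cJ_s-\cJ_t)\theta_u(v)|\le Cu^Y\sum_\pm\|\mu_s^\pm-\mu_t^\pm\|+Cu^a(1+\log u).
\]
\end{lemma}

\begin{proof}
The first quantity is at most $C(1+|v|)+C\int_{|x|\le1}(|vx|^2\wedge|vx|)\nu_t(dx)$. The tail bound and $1<Y<2$ give the first claim. For the second, Fubini's theorem yields
\[
\cJ_t\theta_u(v)=(b_t-\beta_t)\theta_u'(v)+\sum_\pm\pm\int_0^\infty\big[\theta_u'(v\pm x)-\theta_u'(v)\one_{\{x\le1\}}\big]\nu_t^\pm(x)\,dx .
\]
Since $\int|\theta_u'|=2$, the range $x>1$ contributes $O(1)$. For $x\le1$ the bracket is $O(u(1\wedge ux))$, and we split $\nu_t^\pm$ as in Assumption \ref{ass}(ii). The mixture parts at times $s$ and $t$ differ by at most $x^{-Y}\|\mu_s^\pm-\mu_t^\pm\|$, and $\int_0^1u(1\wedge ux)x^{-Y}dx\le Cu^Y$. This gives the first term of the bound.

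If $a\ge1$, the remainder contributes at most $C\int_0^1u(1\wedge ux)x^{-a}dx\le Cu^a(1+\log u)$. If $a<1$, the part of the remainder that involves $\theta_u'(v)$ cancels $(b_t-\beta_t)\theta_u'(v)$. What is left is bounded by
\[
L\sum_\pm\int_0^1|\theta_u'(v\pm x)|x^{-a}dx\le Cu\int_0^{1/u}x^{-a}dx+Cu^a\int|\theta_u'|\le Cu^a .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:comp}
Let $w\in\mathcal W_n$, let $p(x):=x^2$, and let $V_s$ and $V_s^c$ be as in \eqref{eq:V}, with $t\le s\le t+kh$. Then
\[
\big\|f_w^{(j)}(V_s)-p^{(j)}(V_s^c)\big\|_{L^2}\lesssim h^{(1-j)/2}\|w\|_a,\qquad j=0,1,2 .
\]
\end{lemma}

\begin{proof}
Put $\varepsilon:=n^{-1/2+\eta/2}$, so that $U\le\varepsilon^{-1}\le h^{-1/2}$. From $1=\int u^2w(du)$ we get
\begin{equation}\label{eq:wlow}
\|w\|_a\ge\|w\|_{Y/2}\ge U^{Y/2-2}\ge\varepsilon^{2-Y/2}\ge h .
\end{equation}

Each of $Z_s^c$ and $\widetilde Z_s^c$ is a drift of size $O(kh)$ plus the value of a continuous martingale with quadratic variation $O(kh)$. The exponential martingale inequality gives $\E|V_s^c|^8\le C$ and
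\begin{equation}\label{eq:gauss}
\PP(|V_s^c|>\varepsilon)\le4\exp\big(-n^\eta/(Ck)\big)=O(n^{-\infty}).
\end{equation}
For $Z$ equal to $Z_s^d$ or $\widetilde Z_s^d$, It\^o's formula and Lemma \ref{lem:gen} give $|1-\E e^{ivZ}|\le Ckh(1\vee|v|)^Y$. Since $(1\wedge|ux|)^2\le Cu^{-1}\int_0^u(1-\cos vx)dv$, it follows that
\begin{equation}\label{eq:jumpL2}
\big\|1\wedge u|V_s^d|\big\|_{L^2}\lesssim\sqrt h\,u^{Y/2},\qquad u\ge1 .
\end{equation}

We claim that, for $|y|\le\varepsilon$ and all $z\in\R$,
\begin{equation}\label{eq:point}
|f_w^{(j)}(y+z)-p^{(j)}(y)|\le CU^j\!\int(1\wedge u|z|)\,|w|(du)+3\varepsilon^{2-j}\Big(1\wedge\frac{|z|}\varepsilon\Big)+\|w\|_a\,O(n^{-\infty}).
\end{equation}
By \eqref{eq:moments},
\[
f_w(x)-x^2=\int\sum_{m>k}\frac{(-1)^{m-1}(ux)^{2m}}{m!}\,w(du).
\]
On $|x|\le2\varepsilon$, this function and its first two derivatives are bounded by $C\|w\|_aU^2(2U\varepsilon)^{2k}$. That is $\|w\|_aO(n^{-\infty})$, because $U\varepsilon=n^{-\eta/2}$ and $k\eta\to\infty$. This proves \eqref{eq:point} for $|z|\le\varepsilon$. For $|z|>\varepsilon$ we have $|y+z|\le2|z|$, and \eqref{eq:point} follows from $\int u^2w(du)=1$ and
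\[
|\theta(x)|+|\theta'(x)|+|\theta''(x)-2|\le C(1\wedge|x|).
\]

Apply \eqref{eq:point} with $(y,z)=(V_s^c,V_s^d)$. By Minkowski's inequality, \eqref{eq:jumpL2} and \eqref{eq:wlow}, the $L^2$ norm on $\{|V_s^c|\le\varepsilon\}$ is
\[
\lesssim\sqrt h\,\big(U^j\|w\|_{Y/2}+\varepsilon^{-j}\varepsilon^{2-Y/2}+\|w\|_a\big)\lesssim h^{(1-j)/2}\|w\|_a .
\]
On the complementary event, the difference is at most $C(U^2\|w\|_a+1+|V_s^c|^2)$. Its $L^2$ norm there is $\|w\|_aO(n^{-\infty})$, by \eqref{eq:gauss}, \eqref{eq:wlow} and the Cauchy--Schwarz inequality.
\end{proof}

The next lemma controls the effective index under the approximations made in Proposition \ref{prop:weights} and in Theorems \ref{thm:main} and \ref{thm:lower}.

\begin{lemma}\label{lem:r}
Write $E(K,a):=K\cup\{\re z\le a\}$.
\begin{itemize}
\item[(i)] Suppose that $E(K_\delta,a_\delta)$ lies within distance $\delta$ of $E(K,a)$, and that each point of $E(K,a)$ belongs to $E(K_\delta,a_\delta)$ for all small $\delta$. Then $r(K_\delta,a_\delta)\to r(K,a)$ as $\delta\to0$.
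\item[(ii)] If $a'<a$, then $r(K,a')\ge r(K,a)-(a-a')$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\tau_\delta$ be the hitting time of $E(K_\delta,a_\delta)$. On each path, $\tau_\delta\le\tau$ for small $\delta$. For $t<\tau$, the path on $[0,t]$ has positive distance from $E(K,a)$, so $\tau_\delta>t$ for small $\delta$. Thus $B_{\tau_\delta}\to B_\tau$, and the real parts are bounded.

(ii) If $\re B_\tau>a$, the two stopping points coincide. Otherwise $\re B_\tau=a$, while the stopping point for $a'$ has real part at least $a'$.
\end{proof}

The last lemma links the observed counts in \eqref{eq:accept} to $\bar N$.

\begin{lemma}\label{lem:count}
There are events $\Omega_n$ with $\PP(\Omega_n)\to1$ and, for each $a'>a$, an almost surely finite variable $\Xi_{a'}$ that does not depend on $n$, such that on $\Omega_n$
\[
|N_{n,m}-\bar N(1/m)|\le\Xi_{a'}\,m^{a'},\qquad2\le m\le M_n .
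\]
\end{lemma}

\begin{proof}
Let $N_m$ count the jumps of $X$ on $[0,1]$ of absolute size above $1/m$. Its compensator is $\bar N(1/m)\le Cm^Y$. The exponential supermartingale of a counting process gives
\[
\E\exp\big(\lambda(N_m-\bar N(1/m))\big)\le\exp(C\lambda^2m^Y),\qquad|\lambda|\le1 .
\]
Take $\lambda=\pm m^{-Y/2}$. Since $a'>Y/2$, Markov's inequality and the Borel--Cantelli lemma show that $N_m-\bar N(1/m)=O(m^{a'})$ almost surely. Also $\bar N(1/(m+1))-\bar N(1/m)\le Cm^a$, by \eqref{eq:Nbar} and $Y-1<a$. It remains to show that, with probability tending to one,
\begin{equation}\label{eq:sandwich}
N_{m-1}\le N_{n,m}\le N_{m+1},\qquad2\le m\le M_n .
\end{equation}

Call a jump large if its absolute size exceeds $\zeta:=n^{-1/8}$. Large jumps have intensity at most $C\zeta^{-2}$. The probability that some sampling interval contains two of them is thus at most $Cn(h\zeta^{-2})^2\to0$. Let $X'$ be $X$ with its large jumps removed. Its drift is $O(\zeta^{-1})$, and $\int_{|x|\le\zeta}x^4\nu_t(dx)\le C\zeta^2$. The moment inequality \cite[Lemma 2.1.5]{JP} for its jump part, and the Burkholder--Davis--Gundy inequality for its continuous part, give
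\[
\E|\Delta_iX'|^4\le C\big(h^2+h\zeta^2+h^4\zeta^{-4}\big)\le Ch\zeta^2 .
\]
Hence $\PP\big(\max_i|\Delta_iX'|>1/(2M_n^2)\big)\le CM_n^8\zeta^2\to0$.

Outside these two events, every increment is the sum of at most one large jump and a term of absolute size at most $1/(2M_n^2)$. For $m\le M_n$ we have $1/m-1/(m+1)\ge1/(2M_n^2)$, and $\zeta<1/(M_n+1)$ for large $n$. This gives \eqref{eq:sandwich}.
\end{proof}

\end{document}
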